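\documentclass{article}

\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=TikZ]{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newmdenv[backgroundcolor=black!10,hidealllines=true,roundcorner=2mm]{greybox}

\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\theta^*_{\mathrm{d}}}
\newcommand{\tc}{\theta^*_{\mathrm{c}}}
\newcommand{\Td}{\Theta_{\mathrm{d}}}
\newcommand{\Tc}{\Theta_{\mathrm{c}}}
\newcommand{\rMI}{\rho_{\mathrm{MI}}}
\newcommand{\rKL}{\rho_{\mathrm{KL}}}

\begin{document}

\title{Bounding Membership Information Leakage\\ with the Arithmetic--Geometric Mean Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
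\maketitle

\begin{abstract}
A trained model can reveal whether a given record was among its training data. Farokhi and Kaafar measure this leakage by a conditional mutual information, and their main theorem states that, for a finite-precision model, it vanishes as the dataset grows. Their argument passes through a uniform law of large numbers and the consistency of empirical minimizers. We prove the theorem in two displayed lines from the definition of the leakage, using the arithmetic--geometric mean inequality and Jensen's inequality. The proof shows that a model with $K$ possible values, trained on a random subset of $N$ i.i.d.\ records, has leakage at most $(\log K)/N$. It needs no assumption on the loss function or the optimization problem. An exactly solvable example shows that the rate and the constant are sharp, and that the original argument does not cover all the cases allowed by its hypotheses.
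\end{abstract}

\section{Introduction}
Models trained on personal records are routinely handed to parties who should not see those records. Such a party can mount a membership inference attack, in which it examines the model to decide whether a particular record was used in training~\cite{shokri}. Farokhi and Kaafar~\cite{FK} quantify this risk by the mutual information $\rMI$ between the model and the membership bit of a record, given the record itself.

Their main result on this measure,~\cite[Theorem~2]{FK}, says that $\rMI$ tends to zero as the size $n$ of the training dataset and the size $N$ of the data universe grow. It concerns regularized empirical risk minimization, not necessarily convex, followed by rounding to a finite set $\Td$. The argument given there aims to show that the rounded model converges to a constant, which leaks nothing.

In this paper, we show that \textbf{the leakage never exceeds $(\log|\Td|)/N$, however the model is trained}. This gives the theorem in full, with a rate and with fewer assumptions. The leakage is the expected logarithm of a likelihood ratio, and we multiply these ratios over all the records. \textbf{For each fixed candidate model, the product has mean at most one}, by the arithmetic--geometric mean (AM--GM) inequality. Choosing among $|\Td|$ candidates can raise the mean to at most $|\Td|$, and taking logarithms ends the proof.

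Avoiding the convergence of the model also closes a gap. We give an example in which \textbf{all the original hypotheses hold but the rounded model does not converge to a constant}. Separately, we note that the testing bound in~\cite[Theorem~1]{FK} needs a correction, and we give a short proof of the corrected bound. The main proof uses neither of these observations.

\section{Related Work}
The proof in~\cite{FK} imports two results on sample average approximation~\cite{kim}, namely uniform convergence of the empirical objective and convergence of its minimizers. It then appeals to continuity of mutual information. We know of no later proof written for this theorem. Later studies bound the gain of an attacker by the mutual information between the model and the training dataset~\cite{delgrosso}, characterize the best attack by a divergence~\cite{aubinais1}, and analyze quantized empirical risk minimizers by moderate deviations~\cite{aubinais2}.

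The closest results come from information-theoretic generalization bounds~\cite{xu,steinke}. Bu, Zou, and Veeravalli~\cite{bu} use the fact that the information a model carries about each of several independent records sums to at most the information it carries about all of them. When one record is selected from each of $n$ pairs, Zhou, Tian, and Liu~\cite[Lemma~3]{zhou} bound the information about a selection bit, given its pair, by the information about the selected record; see also~\cite{rodriguez}. Selection of a uniformly random subset, as here, is studied in~\cite{lu,xu2026}. Our bound can also be reached by adapting the lemma of~\cite{zhou} to this sampling scheme, applying the inequality used in~\cite{bu}, and bounding information by entropy. Our contribution is therefore the proof. It dispenses with all three of those steps and uses no chain rule, data processing inequality, or entropy.

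The devices we use are classical. Bounding one term by a finite sum and applying Jensen's inequality is the usual way to prove maximal inequalities~\cite[Section~2.5]{BLM}. Products of likelihood ratios play a similar role in coding converses~\cite{wolfowitz} and in generalization bounds based on information density~\cite{hellstrom}. The step particular to the present problem is the use of AM--GM to handle the dependence between the membership bits at no cost.

\section{Membership Leakage and Likelihood Ratios}
We work in the setting of~\cite[Theorem~2]{FK}. The universe $\U$ consists of $N$ i.i.d.\ records $u_i=(x_i,y_i)\in\mathbb{R}^{p_x}\times\mathbb{R}^{p_y}$. Independently of $\U$, a vector $z\in\{0,1\}^N$ is drawn uniformly among those with exactly $n$ ones. The training dataset $\D$ is the unordered collection, with multiplicities, of the records with $z_i=1$. We write $\alpha:=n/N=\P\{z_i=1\}$ and use natural logarithms.

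The released model $\td$ lies in a finite set $\Td$. In~\cite{FK}, it is obtained from a loss $\ell$, a parameterized predictor $\mathfrak{M}$, a regularizer $g$, and a weight $\lambda\geq0$ by
\begin{align}\label{eqn:ML}
\tc\in\operatorname*{arg\,min}_{\theta\in\Tc}\Bigg[\lambda g(\theta)+\frac1n\sum_{(x,y)\in\D}\ell(\mathfrak{M}(x;\theta),y)\Bigg],
\qquad \td:=\Pi_{\Td}[\tc],
\end{align}
where $\Pi_{\Td}$ projects onto $\Td\subset\Tc$. We use only that training, including any tie-breaking, is a measurable function of $\D$ and possibly of independent randomness.

\begin{greybox}
\begin{definition}[Mutual Membership Information Leakage~\cite{FK}]\label{def:MI}
The leakage of $\td$ is
\begin{align*}
\rMI(\td):=I(\td;z_i|u_i)=\E\Bigg\{\log\frac{p(\td|u_i,z_i)}{p(\td|u_i)}\Bigg\}.
\end{align*}
\end{definition}
\end{greybox}

If $n=N$, then $z_i$ is constant and the leakage is zero, so we take $0<n<N$ from now on. For $b\in\{0,1\}$, let
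\begin{align*}
p_b(\theta|u):=\P\{\td=\theta\,|\,u_i=u,z_i=b\},\qquad
r_b(\theta,u):=\frac{p_b(\theta|u)}{\alpha p_1(\theta|u)+(1-\alpha)p_0(\theta|u)},
\end{align*}
with $r_b:=1$ where the denominator vanishes. The denominator equals $p(\theta|u)$ because $z_i$ is independent of $u_i$. The same functions serve for every $i$, since permuting the pairs $(u_i,z_i)$ changes neither their joint law nor $\D$. By these definitions,
\begin{align}
\alpha r_1(\theta,u)+(1-\alpha)r_0(\theta,u)&=1\quad\text{for all }\theta,u,\label{eqn:average}\\
\E\{\log r_{z_i}(\td,u_i)\}&=\rMI(\td)\quad\text{for all }i.\label{eqn:leakage}
\end{align}
In particular, the nonnegative functions $r_0$ and $r_1$ are bounded. This is all the preparation that Section~\ref{sec:main} requires.

Before moving on, we address the other measure in~\cite{FK}, the symmetrized Kullback--Leibler leakage
\begin{align*}
\rKL(\td):=\E\sum_{\theta\in\Td}(p_1-p_0)\log(p_1/p_0),
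\end{align*}
where $p_b$ abbreviates $p_b(\theta|u_i)$. As printed,~\cite[Theorem~1]{FK} bounds the probability of guessing $z_i$ by $\frac12\sqrt{\rKL(\td)}$. This cannot hold: a constant model has $\rKL=0$, yet a coin toss succeeds with probability $1/2$. The bound is valid for the adversary's advantage~\cite{yeom}, the quantity reported in the experiments of~\cite{FK}.

\begin{greybox}
\begin{proposition}
Every adversary $\Psi=\Psi(\td,u_i)\in\{0,1\}$ satisfies
\begin{align*}
\mathrm{Adv}:=\big|\P\{\Psi=1|z_i=1\}-\P\{\Psi=1|z_i=0\}\big|\leq\tfrac12\sqrt{\rKL(\td)}.
\end{align*}
\end{proposition}
\end{greybox}

\begin{proof}
We use the classical comparison through triangular discrimination; cf.~\cite{topsoe}. We may assume that $\rKL(\td)<\infty$. For $s>t>0$, convexity of $1/v$ gives $\log(s/t)=\int_t^s\mathrm{d}v/v\geq 2(s-t)/(s+t)$. Omitting the terms with $p_0=p_1=0$, the Cauchy--Schwarz inequality yields
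\[
(2\,\mathrm{Adv})^2\leq\Big(\E\sum_\theta|p_1-p_0|\Big)^2
\leq\Big(\E\sum_\theta\frac{p_1+p_0}{2}\Big)\Big(\E\sum_\theta\frac{2(p_1-p_0)^2}{p_1+p_0}\Big)\leq\rKL(\td).\qedhere
\]
\end{proof}

\section{Why Does the Leakage Vanish?}\label{sec:main}
A model with few possible values cannot be informative about the membership of many records at once. The next theorem makes this precise.

\begin{greybox}
\begin{theorem}\label{tho:main}
Assume that
\begin{itemize}
\item[(A1)] the set $\Td$ of possible models is finite;
\item[(A2)] the records $u_1,\dots,u_N$ are i.i.d.
\end{itemize}
Then, for all $1\leq n\leq N$,
\begin{align*}
0\leq\rMI(\td)\leq\frac{\log|\Td|}{N}.
\end{align*}
In particular, $\displaystyle\lim_{n,N\to\infty:\,n\leq N}\rMI(\td)=0$.
\end{theorem}
\end{greybox}

\begin{proof}
For a fixed $\theta\in\Td$, let $R(\theta):=\prod_{i=1}^N r_{z_i}(\theta,u_i)$ and $a_b:=\E\{r_b(\theta,u_1)\}$. Given $z$, the factors of $R(\theta)$ are independent; $n$ of them have mean $a_1$ and the others have mean $a_0$. By AM--GM and~\eqref{eqn:average},
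\begin{align}\label{eqn:one}
\E\{R(\theta)\}=a_1^{\,n}a_0^{\,N-n}\leq\big(\alpha a_1+(1-\alpha)a_0\big)^N=1.
\end{align}
By~\eqref{eqn:leakage}, Jensen's inequality, and $R(\td)\leq\sum_{\theta}R(\theta)$,
\begin{align}\label{eqn:two}
N\rMI(\td)=\E\{\log R(\td)\}\leq\log\E\{R(\td)\}\leq\log\sum_{\theta\in\Td}\E\{R(\theta)\}\leq\log|\Td|.
\end{align}
The lower bound holds because mutual information is nonnegative.
\end{proof}

Theorem~2 of~\cite{FK} asserts the same limit for the model in~\eqref{eqn:ML} under (A1), (A2), and three further conditions: $\Tc$ is compact, the population objective is continuous with a unique minimizer, and the loss is Lipschitz in $\theta$ with an integrable constant. It is thus a special case of Theorem~\ref{tho:main}, which shows that \textbf{finite precision alone forces the leakage to vanish}. The convergence is uniform over $n$, the data distribution, and the training algorithm. It persists for growing models as long as $\log|\Td|=o(N)$.

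\begin{remark}[Random vs.\ Fixed Universe]
At the price of a logarithm, the proof covers dependent or deterministic records, as well as training that depends on the order of the records. We keep $z$ independent of $\U$. The ratios $r_b$ may now depend on $i$, but each pair still satisfies~\eqref{eqn:average}. Hence, for fixed $\U$ and $\theta$, the product $R(\theta)$ would have mean one if the $z_i$ were independent Bernoulli$(\alpha)$ variables. The actual law of $z$ is that product law conditioned on $\sum_i z_i=n$. This event has probability at least $1/(N+1)$, as $n$ is the mode of the binomial distribution. So $\E\{R(\theta)\}\leq N+1$, and the steps in~\eqref{eqn:two} give
\begin{align*}
\frac1N\sum_{i=1}^N I(\td;z_i|u_i)\leq\frac{\log|\Td|+\log(N+1)}{N}.
\end{align*}
\end{remark}

\section{Analytical Validation}
In this section, we compare Theorem~\ref{tho:main} with a regression problem whose leakage has a closed form.

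\subsection{Example Description}
Let $x_i=0$ and let $y_i$ be uniform on $\{-1,1\}$. In~\eqref{eqn:ML}, take $\mathfrak{M}(x;\theta)=\theta$, the squared loss, $g(\theta)=\theta^2$, $\Tc=[-1,1]$, and $\Td=\{-1,1\}$. The loss is $4$-Lipschitz on $\Tc$, and the population objective $(1+\lambda)\theta^2+1$ has the unique minimizer $0$. All the hypotheses of~\cite[Theorem~2]{FK} therefore hold. The minimizer $\tc$ is the average training label divided by $1+\lambda$, so for odd $n$ the model $\td$ is the majority label.

\subsection{Analytical Results}
Let $n<N$ be odd, and let $\beta:=2^{-(n-1)}\binom{n-1}{(n-1)/2}$ be the probability that $n-1$ labels are tied. Given $y_i$, the model equals $y_i$ with probability $(1+\beta)/2$ if $z_i=1$, with probability $1/2$ if $z_i=0$, and thus with probability $(1+\alpha\beta)/2$ overall. Definition~\ref{def:MI} gives
\begin{align}\label{eqn:exact}
\rMI(\td)=\alpha\varphi(\beta)-\varphi(\alpha\beta),\qquad
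\varphi(s):=\frac{1+s}{2}\log(1+s)+\frac{1-s}{2}\log(1-s).
\end{align}
Here $\varphi(1)=\log2$, and $\varphi(s)=s^2/2+\mathcal{O}(s^4)$ as $s\to0$.

For $N=2n\to\infty$, Stirling's formula gives $\beta^2\sim2/(\pi n)$, and so $\rMI(\td)\sim\beta^2/8\sim1/(2\pi N)$. Hence \textbf{the rate $1/N$ is sharp, even under the original hypotheses}. For $n=1$, we have $\beta=1$ and $N\rMI(\td)=\log2-N\varphi(1/N)\to\log|\Td|$ as $N\to\infty$. Hence \textbf{the constant in Theorem~\ref{tho:main} cannot be reduced}.

The example also locates the gap in the original proof, which deduces from the convergence of $\tc$ that $\td$ converges to a constant. Here $\tc\to0$, but $\td$ is uniform on $\{-1,1\}$ for every odd $n$, because the projection is discontinuous at $0$. The same step is used in~\cite[Theorem~3]{FK} to conclude that the leakage vanishes as $\lambda\to\infty$, and there the statement itself fails. Our example meets the hypotheses of that theorem, including its convexity conditions, while~\eqref{eqn:exact} does not depend on $\lambda$ and is positive by strict convexity of $\varphi$.

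\section{Conclusions and Future Work}
We derived the dataset-size theorem of Farokhi and Kaafar from one application of AM--GM and one of Jensen's inequality. The proof removes the assumptions on the optimization problem, covers minimizers that lie on a rounding boundary, and gives the sharp bound $(\log|\Td|)/N$. This bound is informative only when the model has fewer bits than the universe has records. It would be interesting to find a similarly short argument for larger models, with $|\Td|$ replaced by a covering number that reflects the noise in training.

\end{document}
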